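# A SHORT PROOF OF THE BAHADUR-KIEFER LIMIT THEOREMS FOR THE SPATIAL MEDIAN IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arcones (1998) found the limit law and the almost sure limit set of the Bahadur-Kiefer remainder of the spatial median in the plane. We give an elementary proof of both results, and correct a factor $2^{1/2}$ in their normalization. We assume that the population median is unique, that there is a density near it which is continuous at it, and that the mean spatial sign is linear there up to a quadratic error. The remainder is shown to be, up to a negligible term, a product of two sums of independent variables. The limit theorems of Lindeberg and Kolmogorov then apply, and no empirical process theory is needed.

*Key words and phrases:* Spatial median, Bahadur-Kiefer representation, law of the iterated logarithm, truncation.

## 1. The Bahadur-Kiefer remainder of the spatial median in the plane

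This note gives a direct proof of the second order limit theorems for the planar spatial median. Let $X,X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^2$. A sample spatial median (Haldane (1948)) is any measurable choice $\hat\theta_n$ of a minimizer of

$$\Phi_n(\theta)=\sum_{j=1}^n|X_j-\theta|.$$

Put $h(x)=x/|x|$ for $x\ne0$ and $h(0)=0$, and let

$$H(\theta)=E[h(X-\theta)],\qquad H_n(\theta)=n^{-1}\sum_{j=1}^nh(X_j-\theta).$$

If $\theta_0$ is the population median, the error in the linear approximation of $\hat\theta_n$ is measured by

$$R_n=H'(\theta_0)(\hat\theta_n-\theta_0)+H_n(\theta_0).\tag{1.1}$$

For quantiles on the line, such remainders were bounded by Bahadur (1966), and their exact behavior was found by Kiefer (1967). Bahadur-type representations covering the spatial median were obtained by Chaudhuri (1992) and Niemiro (1992). When $E[|X-\theta_0|^{-2}]<\infty$, Arcones and Mason (1997) showed that $R_n$ has order $n^{-1}$ in distribution and $n^{-1}\log\log n$ almost surely. In the plane this moment is infinite as soon as $X$ has a positive continuous density near $\theta_0$. That the rate then changes was noted by Niemiro (1992) and Koltchinskii (1994), and the exact behavior was determined by Arcones (1998).

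His proof is the only one known to us. It rests on two general theorems on M-estimators (Arcones (1994*a*, 1994*b*)). Their hypotheses are verified by means of the VC subgraph property, two laws of the iterated logarithm for empirical processes, and a functional central limit theorem for triangular arrays. The limit set is then computed in a reproducing kernel Hilbert space. The proof below uses none of these tools.

For $x\in\mathbb R^4$, write

$$M(x)=\begin{pmatrix}x_1+2^{1/2}x_2&x_3\\x_3&x_1+2^{1/2}x_4\end{pmatrix}.$$

We denote transposition by $\top$ and the operator norm by $\|\cdot\|$.

**THEOREM 1.1.** *Suppose that:*

(i) *There is $\theta_0\in\mathbb R^2$ with $E[|X-\theta|-|X-\theta_0|]>0$ for all $\theta\ne\theta_0$.*

(ii) *$H(\theta)=H(\theta_0)+H'(\theta_0)(\theta-\theta_0)+O(|\theta-\theta_0|^2)$ as $\theta\to\theta_0$.*

(iii) *In a neighborhood of $\theta_0$, $X$ has a density $f$, and $f$ is continuous at $\theta_0$.*

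*Let $\Gamma$ be the covariance matrix of $h(X-\theta_0)$, and let $\sigma=\pi^{1/2}(f(\theta_0))^{1/2}2^{-3/2}$. Then $H'(\theta_0)$ and $\Gamma$ are invertible, and the following hold.*

(a) *With probability one, the sequence $n(\log n)^{-1/2}(2\log\log n)^{-1}R_n$ is relatively compact, with limit set*

$$K=\{\sigma M(x)(H'(\theta_0))^{-1}\Gamma z:\ x\in\mathbb R^4,\ z\in\mathbb R^2,\ |x|^2+z^\top\Gamma z\le1\}.$$

*In particular, almost surely,*

$$\limsup_{n\to\infty}\frac{n|R_n|}{(\log n)^{1/2}\,2\log\log n}=\max_{u\in K}|u|=\frac{3^{1/2}}2\,\sigma\,\|(H'(\theta_0))^{-1}\Gamma^{1/2}\|,\tag{1.2}$$

*and this number is positive if $f(\theta_0)>0$.*

(b) *$n(\log n)^{-1/2}R_n$ converges in distribution to $\sigma M(g)(H'(\theta_0))^{-1}W$, where $g\sim N(0,I_4)$ and $W\sim N(0,\Gamma)$ are independent.*

This is Theorem 1.1 of Arcones (1998), with one necessary correction. There the same set $K$ and the same limit law are stated with $(2\log n)^{-1/2}$ in place of $(\log n)^{-1/2}$. Both versions cannot hold when $f(\theta_0)>0$, and the printed one is off by the factor $2^{1/2}$. The slip can be located. Lemma 2.4 of that paper, which agrees with our covariance computation, divides by $2\log\lambda$. It is applied with $\lambda=n^{1/2+o(1)}$, for which $2\log\lambda\sim\log n$, not $2\log n$. To keep the printed normalization, one must replace $2^{-3/2}$ by $2^{-2}$ in $\sigma$.

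The other differences are minor. Condition (ii) is weaker than the second order expansion assumed there. We give the limit superior in closed form, and we omit a misprinted inverse on the left side of his (1.10).

Both parts of the theorem will follow from a single formula,

$$nR_n=-(\log n)^{1/2}\,n^{-1}\,T_n(H'(\theta_0))^{-1}S_n+O((\log\log n)^2)\quad\text{a.s.}\tag{1.3}$$

Here $S_n=nH_n(\theta_0)$, and $T_n$ is the $n$-th partial sum of a fixed sequence of independent centered $2\times2$ matrices. To get (1.3), we expand $h(X_j-\theta)$ to second order in $\theta$, and bound the error by a function that is free of $\theta$. Uniformity in $\theta$ then costs nothing, since a polynomial is controlled by its finitely many coefficients.

Several ingredients are borrowed. The product form in (1.3) is the familiar one for smooth M-estimators. Truncating each summand at its own level, so as to apply Kolmogorov's law, goes back to Hartman and Wintner (1941). Localizing a minimizer by convexity is standard; see Niemiro (1992). The polar integral in Lemma 2.4 and the bound on $H_n(\hat\theta_n)$ in Lemma 2.6 follow Arcones (1998). All the steps are proved below.

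## 2. Proof of Theorem 1.1

Throughout, conditions (i)–(iii) are in force and, after a translation, $\theta_0=0$. The letter $C$ denotes constants that depend only on the law of $X$. In almost sure statements, the constants implied by $O(\cdot)$ may be random.

Besides Lindeberg's theorem and Doob's maximal inequality, we quote only the following classical result.

**THEOREM 2.1.** (Kolmogorov (1929)) *Let $Y_j$ be independent centered real random variables with $s_n^2=\sum_{j\le n}E[Y_j^2]\to\infty$. Suppose that $|Y_n|\le b_n$ for constants $b_n=o(s_n(\log\log s_n^2)^{-1/2})$. Then*

$$\limsup_{n\to\infty}\,(2s_n^2\log\log s_n^2)^{-1/2}\sum_{j\le n}Y_j=1\quad a.s.$$

We begin with the expansion of $h$. For $x\neq0$, let

$$A(x)=Dh(x)=|x|^{-1}(I_2-h(x)h(x)^\top),\qquad Q(x)=\tfrac12D^2h(x).$$

For $r>0$, let $A_r$ and $Q_r$ be equal to $A$ and $Q$ on $\{|x|>r\}$ and to zero elsewhere. Let $w_r(x)=\min(1,r^3/|x|^3)$.

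**LEMMA 2.1.** *For $x\in\mathbb R^2$ and $|\theta|\le r$,*

$$h(x-\theta)-h(x)=-A_r(x)\theta+Q_r(x)[\theta,\theta]+e_{r,\theta}(x),\qquad|e_{r,\theta}(x)|\le Cw_r(x).$$

PROOF. Away from the origin, $h$ is smooth and homogeneous of degree zero, so $\|D^kh(x)\|\le C|x|^{-k}$ for $k\le3$. If $|x|>2r$, the segment from $x$ to $x-\theta$ stays at distance at least $|x|/2$ from the origin, and Taylor's formula gives the bound. If $|x|\le2r$, all the terms other than $e_{r,\theta}(x)$ are bounded by a constant, while $w_r(x)\ge1/8$. □

By (iii), $\Pr\{|X|\le t\}\le Ct^2$ for all $t>0$. Hence $E[|X|^{-1}]<\infty$, and

$$E[w_r(X)]=\int_0^1\Pr\{|X|<rs^{-1/3}\}\,ds\le Cr^2.\tag{2.1}$$

This is the reason for expanding to second order: with the exponent $2$ in place of $3$, (2.1) would contain an extra factor $\log(1/r)$, which is too large. Also, each annulus $t<|x|\le2t$ contributes at most $C$ to $E[|X|^{-2}]$, so

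$$E[|X|^{-2}I_{a<|X|\le b}]\le C(1+\log(b/a)),\qquad0<a\le b.\tag{2.2}$$

**LEMMA 2.2.** *We have $H(0)=0$ and $H'(0)=-\Lambda$, where $\Lambda=E[A(X)]$. The matrices $\Lambda$ and $\Gamma$ are positive definite.*

PROOF. Since $\Pr\{X=0\}=0$, dominated convergence shows that $E[|X-\theta|-|X|]$ has gradient $-H(0)$ at $0$. By (i), $H(0)=0$. Since $|h(x-\theta)-h(x)|\le2|\theta|/|x|$, dominated convergence also gives $H'(0)=-\Lambda$.

Both $\Lambda$ and $\Gamma=E[h(X)h(X)^\top]$ are positive semidefinite. If one of them is singular, then $X$ is concentrated on a line $\mathbb Rv$ with $|v|=1$. By (iii), some neighborhood of $0$ then has probability zero. Thus $E[|X-tv|-|X|]=-tv^\top H(0)=0$ for small $t$, contradicting (i). □

Next we define the two sums in (1.3). Put

$$L_n=\max(\log n,3),\qquad\ell_n=\log L_n,\qquad r_n=n^{-1/2}\ell_n.$$

The sequence $L_nr_n^2$ is decreasing, because $1/L+2/(L\log L)<1$ for $L\ge3$. Hence $r_n$ is decreasing too. Let

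$$S_n=\sum_{j=1}^nh(X_j),\qquad T_n=\sum_{j=1}^nL_j^{-1/2}\big(A_{r_j}(X_j)-E[A_{r_j}(X)]\big).$$

Their joint behavior comes from a vector form of Theorem 2.1. Results of this kind are known (Berning (1979)). We include a proof, which uses the extra coordinate device of Finkelstein (1971).

**LEMMA 2.3.** *Let $\zeta_j$ be independent centered random vectors in $\mathbb R^d$, with $|\zeta_j|\le b_j$ for constants $b_j=o((j/\ell_j)^{1/2})$. Suppose that $\operatorname{Cov}(\zeta_j)\to JJ^\top$, where $J$ is a $d\times m$ matrix. Then $n^{-1/2}\sum_{j\le n}\zeta_j$ converges in distribution to $N(0,JJ^\top)$. With probability one, $(2n\ell_n)^{-1/2}\sum_{j\le n}\zeta_j$ is bounded and has limit set $\{Jx:|x|\le1\}$.*

PROOF. The first claim is Lindeberg's theorem, since $\max_{j\le n}b_j=o(n^{1/2})$.

For the second, we may assume that $J$ is injective, by restricting it to the orthogonal complement of its kernel. Take fair random signs $\varepsilon_j$, independent of each other and of $(\zeta_j)$. Put

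$$Z_n=(2n\ell_n)^{-1/2}\sum_{j\le n}(\zeta_j,\varepsilon_j),\qquad\tilde J(x,s)=(Jx,s).$$

By Theorem 2.1, almost surely, $\limsup_n v^\top Z_n=|\tilde J^\top v|$ for every rational $v\in\mathbb R^{d+1}$ whose last coordinate is nonzero. So $Z_n$ is bounded. By continuity, its compact limit set $F$ satisfies

$$\max_{y\in F}v^\top y=|\tilde J^\top v|\quad\text{for all }v.$$

The right side is the support function of the ellipsoid $\mathcal E=\{\tilde Ju:|u|\le1\}$, so $F\subset\mathcal E$. Given a unit vector $u$, choose $v$ with $\tilde J^\top v=u$. Then $\tilde Ju$ is the only point $y\in\mathcal E$ with $v^\top y=1$, so $\tilde Ju\in F$. Now drop the last coordinate: the unit sphere and the unit ball of $\mathbb R^{m+1}$ both project onto the unit ball of $\mathbb R^m$. □

**LEMMA 2.4.** *The pair $n^{-1/2}(T_n,S_n)$ converges in distribution to $(\sigma M(g),W)$. With probability one, $(2n\ell_n)^{-1/2}(T_n,S_n)$ is bounded and has limit set*

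$$\{(\sigma M(x),\Gamma^{1/2}y):\ x\in\mathbb R^4,\ y\in\mathbb R^2,\ |x|^2+|y|^2\le1\}.$$

PROOF. Identify a symmetric matrix with the column $(a_{11},a_{22},a_{12})^\top$. We apply Lemma 2.3 to the summands of $(T_n,S_n)$, with $J(x,y)=(\sigma M(x),\Gamma^{1/2}y)$. These summands are bounded by $C(1+r_j^{-1}L_j^{-1/2})=o((j/\ell_j)^{1/2})$, so only their covariances need to be checked.

In polar coordinates $(\rho,\phi)$, $A(x)$ is the column $\rho^{-1}p(\phi)$, where $p(\phi)=(\sin^2\phi,\cos^2\phi,-\sin\phi\cos\phi)^\top$. We have

$$\int_0^{2\pi}p(\phi)p(\phi)^\top d\phi=\frac\pi4\Sigma,\qquad\Sigma=\begin{pmatrix}3&1&0\\1&3&0\\0&0&1\end{pmatrix}=\operatorname{Cov}(M(g)).$$

Fix a small $\delta>0$. As $r\to0$, the continuity of $f$ at $0$ shows that the second moment matrix of the column $A_r(X)$ is

$$O(1)+\int_r^\delta\int_0^{2\pi}p(\phi)p(\phi)^\top f(\rho\cos\phi,\rho\sin\phi)\,d\phi\,\frac{d\rho}\rho=\Big(\frac\pi4f(0)\Sigma+o(1)\Big)\log\frac1r.$$

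Since $E[|X|^{-1}]<\infty$, the mean of $A_r(X)$ and its covariance with $h(X)$ stay bounded. Finally, $\log(1/r_j)\sim L_j/2$. The covariance of the $j$-th summand therefore tends to the block diagonal matrix with blocks $(\pi/8)f(0)\Sigma=\sigma^2\Sigma$ and $\Gamma$, which is $JJ^\top$. □

The main step is to show that $T_n$ accounts for the local fluctuation of $H_n$.

**LEMMA 2.5.** *With probability one, as $N\to\infty$ through the powers of $2$,*

$$\max_{n\le N}\ \sup_{|\theta|\le r_N}\big|nH_n(\theta)-S_n-nH(\theta)+L_N^{1/2}T_n\theta\big|=O(\ell_N^2).$$

PROOF. Write $r=r_N$, so that $Nr^2=\ell_N^2$. For $j\le N$, put

$$c_j=(L_N/L_j)^{1/2},\qquad U_j=r\big(A_r(X_j)-c_jA_{r_j}(X_j)\big),\qquad V_j=r^2Q_r(X_j).$$

By Lemma 2.1, with $\tau=\theta/r$,

$$h(X_j-\theta)-h(X_j)+c_jA_{r_j}(X_j)\theta=-U_j\tau+V_j[\tau,\tau]+e_{r,\theta}(X_j).$$

Subtract expectations and sum over $j\le n$. The left side becomes the vector to be estimated. Since $|\tau|\le1$ and $|e_{r,\theta}|\le Cw_r$, its norm is at most

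$$\Big\|\sum_{j\le n}(U_j-E[U_j])\Big\|+\Big\|\sum_{j\le n}(V_j-E[V_j])\Big\|+C\Big|\sum_{j\le n}\big(w_r(X_j)-E[w_r(X)]\big)\Big|+2CN\,E[w_r(X)].\tag{2.3}$$

This bound does not involve $\theta$, and its last term is $O(\ell_N^2)$ by (2.1).

Let $Y_j$ be a fixed coordinate of $(U_j,V_j,w_r(X_j))$. We claim that, for a constant $c$ independent of $N$,

$$|Y_j|\le c,\qquad\sum_{j\le N}E[Y_j^2]\le c^2\ell_N^2.\tag{2.4}$$

For $V_j$ and $w_r(X_j)$ this follows from (2.1), since $w_r^2\le w_r\le1$ and $\|V_j\|^2\le Cw_r(X_j)$. For $U_j$, the monotonicity of $L_nr_n^2$ gives $\|U_j\|\le1+c_jr/r_j\le2$. Moreover,

$$r^{-1}U_j=A(X_j)I_{r<|X_j|\le r_j}-(c_j-1)A_{r_j}(X_j).$$

By (2.2) and $r_j\ge j^{-1/2}$, we have $E[\|A_{r_j}(X)\|^2]\le CL_j$. We also have $r_j/r\le(N/j)^{1/2}$ and

$$(c_j-1)^2L_j=(L_N^{1/2}-L_j^{1/2})^2\le L_N-L_j\le\log(N/j).$$

Using (2.2) again, we get $E[\|U_j\|^2]\le Cr^2(1+\log(N/j))$. As $\sum_{j\le N}\log(N/j)\le N$, (2.4) follows.

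Now let $\eta_j=\pm(Y_j-E[Y_j])/(2c)$, with the same sign for all $j$. Then $|\eta_j|\le1$, so $E[e^{\eta_j}]\le1+E[\eta_j^2]\le\exp(E[\eta_j^2])$. Doob's inequality and (2.4) give

$$\Pr\Big\{\max_{n\le N}\sum_{j\le n}\eta_j\ge2\ell_N^2\Big\}\le e^{-2\ell_N^2}\prod_{j\le N}E[e^{\eta_j}]\le e^{-\ell_N^2}.$$

For $N=2^k$ we have $\ell_N\sim\log k$, so these probabilities are summable in $k$. By the Borel-Cantelli lemma, the maximum of (2.3) over $n\le N$ is almost surely $O(\ell_N^2)$. □

We can now prove (1.3).

**LEMMA 2.6.** *With probability one, $nR_n=L_n^{1/2}n^{-1}T_n\Lambda^{-1}S_n+O(\ell_n^2)$.*

PROOF. We work on an event of probability one. Let $N$ be the power of $2$ with $N/2<n\le N$, and let $r=r_N$. By Lemmas 2.2 and 2.5 and condition (ii), uniformly in $|\theta|\le r$,

$$nH_n(\theta)=S_n-n\Lambda\theta-L_N^{1/2}T_n\theta+O(\ell_n^2).\tag{2.5}$$

By Lemma 2.4, $|S_n|+\|T_n\|=O((n\ell_n)^{1/2})$. In particular, the last two terms in (2.5) are $O(L_n)$.

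We first locate $\hat\theta_n$. Let $\lambda>0$ be the least eigenvalue of $\Lambda$. For all large $n$ and all $\theta$ with $|\theta|=r$,

$$r^{-1}\theta^\top nH_n(\theta)\le-\lambda nr+O((n\ell_n)^{1/2})<0,$$

because $nr\ge n^{1/2}\ell_n/2$. The vector $-nH_n(\theta)$ is a subgradient of the convex function $\Phi_n$ at $\theta$. If $|\hat\theta_n|>r$, the choice $\theta=r\hat\theta_n/|\hat\theta_n|$ would give

$$\Phi_n(\hat\theta_n)-\Phi_n(\theta)\ge-nH_n(\theta)^\top(\hat\theta_n-\theta)>0,$$

which is impossible. So $|\hat\theta_n|\le r$ for all large $n$.

The one-sided derivative of $\Phi_n$ at $\hat\theta_n$ in a unit direction $v$ is

$$-nH_n(\hat\theta_n)^\top v+\#\{j\le n:X_j=\hat\theta_n\},$$

and it is nonnegative. By (iii), almost surely no two observations coincide in a fixed neighborhood of $0$. Hence $|nH_n(\hat\theta_n)|\le1$ for all large $n$.

Taking $\theta=\hat\theta_n$ in (2.5), we obtain

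$$nR_n=S_n-n\Lambda\hat\theta_n=L_N^{1/2}T_n\hat\theta_n+O(\ell_n^2).\tag{2.6}$$

The right side is $O(L_n)$, so $\hat\theta_n=n^{-1}\Lambda^{-1}S_n+O(L_n/n)$. Substituting this into the right side of (2.6) adds an error $O(L_n^{3/2}\ell_n^{1/2}n^{-1/2})=o(1)$. Replacing $L_N^{1/2}$ by $L_n^{1/2}$ then adds an error $O(\ell_n)$. □

PROOF OF PART (a) OF THEOREM 1.1. By Lemma 2.6,

$$\frac{nR_n}{2\ell_nL_n^{1/2}}=\frac{T_n}{(2n\ell_n)^{1/2}}\,\Lambda^{-1}\frac{S_n}{(2n\ell_n)^{1/2}}+o(1)\quad\text{a.s.}$$

A continuous map sends the limit set of a bounded sequence onto the limit set of the image sequence. By Lemma 2.4, the left side is therefore almost surely bounded, with limit set

$$\{\sigma M(x)\Lambda^{-1}\Gamma^{1/2}y:\ |x|^2+|y|^2\le1\}.$$

Since $\Lambda=-H'(0)$, the substitution $y=-\Gamma^{1/2}z$ shows that this set is $K$.

For $u\in\mathbb R^2$, the linear map $B:x\mapsto M(x)u$ satisfies $BB^\top=|u|^2I_2+2uu^\top$, so $\|B\|=3^{1/2}|u|$. The maximum of $|x||y|$ subject to $|x|^2+|y|^2\le1$ is $1/2$. This gives (1.2), whose right side is positive when $f(0)>0$, by Lemma 2.2. □

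PROOF OF PART (b) OF THEOREM 1.1. Since $\ell_n^2=o(L_n^{1/2})$, Lemma 2.6 gives

$$nL_n^{-1/2}R_n=(n^{-1/2}T_n)\Lambda^{-1}(n^{-1/2}S_n)+o(1)\quad\text{a.s.}$$

By Lemma 2.4, this converges in distribution to $\sigma M(g)\Lambda^{-1}W$. Replacing $W$ by $-W$, we see that this vector has the law of $\sigma M(g)(H'(0))^{-1}W$. □
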